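\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\JC}{\mathcal{J}}
\newcommand{\KC}{\mathcal{K}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\lp}{lp}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\rank}{rank}

\title{The Price of Discarding Non-Extreme Pixels\\ in Self-Dictionary Endmember Extraction}
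\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Self-dictionary methods extract $r$ endmembers from a hyperspectral image by choosing $r$ pixels whose convex hull nearly contains the image. Mizutani recently accelerated them by first discarding every non-extreme pixel, and suggested applying a combinatorial method to the pixels that remain. We determine the worst-case cost of this reduction when pixels are normalized to sum to one and the residual is the largest $L_1$ distance. For $r\ge3$, the optimal residual grows by a factor of at most $r+1$, or $r-1$ for data of rank $r$. Both constants are sharp, even with pure pixels and arbitrarily small noise. For $r\ge19$, conditioning $\rho\le1/(2r)$ and noise $\epsilon\le2\rho/r$, we construct images on which optimal selection is exact before the reduction and has error of order $r\epsilon/\rho$ after it. This is the worst possible order. We then consider all reductions that process a block of $r$-band pixels without knowing the rest of the image or its noise level. Fix $r$, a bound $m\ge r$ on the number of extreme pixels in the block, and a noninteger $\alpha\in(1,r-1)$. Preserving the optimal residual up to a factor $\alpha$ and an additive error $\delta$ takes $\Theta((\log(1/\delta))^{r-1-\lceil\alpha\rceil})$ pixels in the worst case. Without additive error, no such reduction of bounded size achieves a factor below $r-2$.
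\end{abstract}

\section{Introduction}\label{sec:intro}
A hyperspectral image (HSI) records a spectrum at each pixel, and endmember extraction asks for the spectra of the few materials that make up the scene. Self-dictionary methods \cite{Bit12,Elh12,Miz22} look for a small set of pixels whose convex combinations reproduce all the others. Every pixel is a candidate, so these methods are expensive on large images.

Mizutani \cite{Miz25} proposed to shrink the dictionary first. His algorithm DR deletes pixels that lie in the cone of the other pixels, and its variant DRS starts by doing so block by block. In his experiments, fewer than one percent of the pixels survive. His method REDIC adds back some random pixels and solves a linear programming (LP) relaxation on the result. This paper studies what the reduction loses, and how much of the loss another reduction could avoid.

\subsection*{Signal Model}
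An image with $d$ bands and $n$ pixels is a matrix $A=[a_1,\ldots,a_n]\in\Real^{d\times n}$. We call a vector or matrix \emph{normalized} if each of its columns sums to one, and \emph{stochastic} if it is also nonnegative. We use the same linear mixing model with pure pixels as \cite{Miz25}.

\begin{assumption}\label{asm}
$A=WH+V$, where $W=[w_1,\ldots,w_r]\in\Real^{d\times r}$ and $H\in\Real^{r\times n}$ are stochastic, every unit vector of $\Real^r$ is a column of $H$, and $\|V\|_1\le\epsilon$.
\end{assumption}

The columns of $W$ are the endmember signatures. Their conditioning is measured by
\[
\rho(W)=\min_{\|x\|_1=1}\|Wx\|_1 .
\]
All images in this paper are normalized. Some normalization is needed because DR ignores the scale of a pixel, whereas convex combinations do not.

\subsection*{Motivation and Research Question}
On a normalized image, DR keeps the vertices of the convex hull, which we call the \emph{extreme pixels}. The hull is unchanged, so the set to be approximated stays the same. The best atoms with which to approximate it may nevertheless disappear. Suppose that one endmember lies only slightly above the center of the face spanned by the others. Noise can lift the neighboring mixed pixels until they enclose its pure pixel. DR then deletes that pixel, and each surviving neighbor leans toward one side of the simplex.

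The main theorem of \cite{Miz25} guarantees that, at small noise, a pixel within $O(\epsilon/\rho(W))$ of each endmember survives. It does not compare the selection problems before and after the reduction. The experiments there show a gap between the best surviving pixels and the pixels that the LP method selects. The concluding section suggests closing this gap with a combinatorial method, in view of the robustness results of Gillis \cite{Gil19}. We therefore ask: how much worse can the selection problem become after the reduction, and can a different blockwise reduction do better?

\subsection*{Contributions}
We obtain three results. First, we find the exact price of DR (Theorem~\ref{thm:price}). For $r\ge3$, the best residual attainable with $r$ pixels grows by a factor of at most $r+1$, and at most $r-1$ if the image has rank at most $r$. Neither constant can be lowered, even under Assumption~\ref{asm} with $\epsilon/\rho(W)$ arbitrarily small. By contrast, on stochastic images with at least $r$ extreme pixels, the value of the LP relaxation at most doubles.

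Second, we show that this loss reaches the endmembers (Theorem~\ref{thm:error}). Write $\rho=\rho(W)$. Minimizing the residual exactly gives error $O(\epsilon/\rho)$ on the full image and $O(r\epsilon/\rho)$ on the reduced one. For $r\ge19$, $\rho\le1/(2r)$ and $\epsilon\le2\rho/r$, we give an image on which the first error is zero and the second is at least $(r-2)\epsilon/(32\rho)$. Thus, for this formulation, the combination suggested in \cite{Miz25} does not inherit the worst-case guarantee of the combinatorial method.

Third, we determine how far any blockwise reduction of $r$-band data can improve on DR, if it does not know the noise level (Theorem~\ref{thm:block}). Fix $r$ and a bound $m\ge r$ on the number of extreme pixels in a block. For a noninteger factor $\alpha\in(1,r-1)$ and an additive error $\delta\to0$, the optimal number of retained pixels is $\Theta((\log(1/\delta))^{r-1-\lceil\alpha\rceil})$. The factor $r-1$ can therefore be lowered to any value above $r-2$ at bounded size, and each further unit costs one factor of $\log(1/\delta)$.

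Section~\ref{sec:form} fixes the problem and reviews the methods. Section~\ref{sec:results} states the results on DR. Section~\ref{sec:block} treats blockwise reductions and discusses prior work, and Section~\ref{sec:concl} lists what remains open. The proofs are in Appendices~\ref{app:res}--\ref{app:block}.

\subsection*{Notation}
Let $[n]=\{1,\ldots,n\}$. The all-ones vector is $\one$, the $i$th unit vector is $e_i$, and $\delta_{ij}$ is the Kronecker delta. The $i$th entry of a vector $x$ is $x(i)$. The columns of $A$ indexed by $\KC$ form the matrix $A(\KC)$, and $\conv(A)$ and $\cone(A)$ are the convex and conical hulls of the columns of $A$. The norm $\|A\|_1$ is the largest $L_1$ norm of a column, and $\dist$ is the $L_1$ distance.

\section{Self-Dictionary Selection and Data Reduction}\label{sec:form}

\subsection{Problem Formulation}
For a nonempty set $\JC\subset[n]$, define the residual and its optimal value by
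\[
\res(A,\JC)=\max_{i\in[n]}\dist\bigl(a_i,\conv(A(\JC))\bigr),
\qquad
\phi_r(A)=\min_{1\le|\JC|\le r}\res(A,\JC).
\]
Equivalently, $\phi_r(A)$ is the minimum of $\|A-AX\|_1$ over stochastic matrices $X$ with at most $r$ nonzero rows. This is the sparse problem of \cite[Section~2.2]{Miz25} in the $L_1$ norm. By the \emph{combinatorial method} we mean the method that returns a set $\JC$ attaining $\phi_r(A)$. Under Assumption~\ref{asm}, the error of a set $\JC$ is
\[
\err(\JC)=\max_{j\in[r]}\min_{i\in\JC}\|w_j-a_i\|_1 .
\]

\subsection{Review of Data Reduction and the LP Method}
Let $\Gamma(A)=\{\KC\subset[n]\mid\cone(A(\KC))=\cone(A)\}$. The main theorem of \cite{Miz25} states the following. If Assumption~\ref{asm} holds with $0<\epsilon<\rho(W)/9$, then every $\KC\in\Gamma(A)$ contains distinct indices $k_1,\ldots,k_r$ with $\|w_j-a_{k_j}\|_1<(9/\rho(W)+1)\epsilon$.

In exact arithmetic, DR and DRS both return an inclusion-minimal member of $\Gamma(A)$ \cite[Appendix~B]{Miz25}. We call such a set a \emph{DR output}. For normalized $A$, we have $\KC\in\Gamma(A)$ if and only if $\conv(A(\KC))=\conv(A)$. A DR output therefore has exactly one index for each vertex of $\conv(A)$. Since the distance to a convex set is a convex function,
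\begin{equation}\label{eq:same}
\res(A(\KC),\JC)=\res(A,\JC)\quad\text{whenever }\JC\subset\KC\in\Gamma(A).
\end{equation}
Here and below, the columns of $A(\KC)$ keep their original indices.

The LP method \cite{Bit12}, in the version \cite{Miz22} used by REDIC, postprocesses a solution of
\[
\lp_r(A)=\min\Bigl\{\|A-AX\|_1\ \Bigm|\ \sum_iX(i,i)=r,\ \ 0\le X(i,j)\le X(i,i)\le1\ \text{ for all }i,j\Bigr\}.
\]
On the full image and at sufficiently small noise, its error is $O(r\epsilon/\rho(W))$; see \cite[Section~3.1]{Miz25}.

\section{Theoretical Results on the Price of Data Reduction}\label{sec:results}

\subsection{Main Theorem}
The upper bounds below need no signal model. The examples satisfy all hypotheses of the main theorem of \cite{Miz25} once $\eta\le1/9$.

\begin{theorem}\label{thm:price}
Let $r\ge3$.
\begin{enumerate}
\item[(a)] Let $A$ be normalized and let $\KC\in\Gamma(A)$. Then
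\[
\phi_r(A)\le\phi_r(A(\KC))\le(r+1)\,\phi_r(A).
\]
If $\rank(A)\le r$, then $r+1$ can be replaced by $r-1$.
\item[(b)] For every $\eta>0$ there is a stochastic matrix $A$ satisfying Assumption~\ref{asm} with $0<\epsilon<\eta\rho(W)$ such that, for its DR output $\KC$,
\[
\phi_r(A)\le\epsilon\quad\text{and}\quad\phi_r(A(\KC))\ge(r+1-\eta)\epsilon .
\]
There is also such a matrix with $r$ rows if $r+1$ is replaced by $r-1$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:res} contains the proof. The rank-$r$ case is the one that arises in REDIC, which applies a truncated singular value decomposition before the reduction. That step also changes coordinates, but the choice of norm does not affect the constant: part (a) holds for every norm, and $r-1$ is sharp for every norm on $\Real^r$ (Remark~\ref{rem:norm}).

The relaxation suffers no comparable loss, because it can spread the weight of a deleted pixel over several extreme pixels.

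\begin{proposition}\label{prop:lp}
If $A$ is stochastic, $\KC\in\Gamma(A)$ and $|\KC|\ge r$, then
\[
\lp_r(A)\le\lp_r(A(\KC))\le2\lp_r(A).
\]
\end{proposition}

\subsection{Consequences for the Combinatorial Method}
A larger residual need not by itself mean worse endmembers. The next theorem shows that it can, and that no tie-breaking rule prevents this.

\begin{theorem}\label{thm:error}
\leavevmode
\begin{enumerate}
\item[(a)] Let $r\ge3$, let $A$ be normalized and satisfy Assumption~\ref{asm} with $\rho=\rho(W)>0$, and let $\KC\in\Gamma(A)$. The combinatorial method has error at most $(4/\rho+1)\epsilon$ on $A$, and at most $((2r+4)/\rho+1)\epsilon$ on $A(\KC)$.
\item[(b)] Let $r\ge19$, $0<\rho\le1/(2r)$ and $0<\epsilon\le2\rho/r$. There is a stochastic $A\in\Real^{r\times2r}$ satisfying Assumption~\ref{asm} with $\rho(W)=\rho$ and with the following properties. On $A$, the combinatorial method has a unique output, and its error is zero. On $A(\KC)$, where $\KC$ is the DR output, it has a unique output $\JC$, and
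\[
\err(\JC)\ge\frac{r-2}{32}\cdot\frac{\epsilon}{\rho}.
\]
\end{enumerate}
\end{theorem}

Appendix~\ref{app:comb} contains the proof. At $\epsilon=2\rho/r$, which is below $\rho/9$, the error in part (b) exceeds $1/18$. Yet the reduced image contains a pixel within $(2/\rho+1)\epsilon\le5/r$ of every endmember, by Lemma~\ref{lem:err} with $\JC=\KC$. Good pixels survive, but they are not the ones that minimize the residual.

The restriction on $\rho$ is necessary up to a constant. Indeed, the surviving pixels just mentioned always give $\phi_r(A(\KC))\le(2/\rho+2)\epsilon$. Lemma~\ref{lem:err} then bounds the error after the reduction by $O(\epsilon/\rho^2)$, so an error of order $r\epsilon/\rho$ requires $\rho=O(1/r)$.

Random augmentation does not repair the example. Append copies of $w_1$ until the image has $n$ pixels. Enlarging $\KC$ at random to $\lambda$ pixels, as REDIC does, restores the deleted pure pixel with probability at most $\lambda/n$. If it is not restored, the method returns the same spectra as before.

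\section{Optimal Blockwise Data Reduction}\label{sec:block}

\subsection{The Trade-Off between Size and Residual}
DR can be applied to one block of pixels without knowledge of the other blocks or of the noise level. This is what makes the splitting in DRS possible. We now consider every reduction with this property, with no limit on its running time. A \emph{block} is a stochastic matrix with $r$ rows and any number of columns.

\begin{definition}\label{def:safe}
Let $\alpha\ge1$ and $\delta\ge0$. A set $\KC$ of column indices of a block $B$ is \emph{$(\alpha,\delta)$-safe} if the following holds for every block $Z$. The image $A=[B,Z]$ has a set $\JC$ of at most $r$ columns, all taken from $B(\KC)$ and $Z$, such that
\begin{equation}\label{eq:safe}
\res(A,\JC)\le\alpha\,\phi_r(A)+\delta .
\end{equation}
Let $N_{r,m}(\alpha,\delta)$ be the supremum, over blocks $B$ whose convex hull has at most $m$ vertices, of the smallest size of an $(\alpha,\delta)$-safe set.
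\end{definition}

By Theorem~\ref{thm:price}(a), a DR output is $(r-1,0)$-safe, so $N_{r,m}(r-1,0)\le m$. At the other extreme, a $\delta$-net of the block is $(1,\delta)$-safe and has $O(\delta^{-(r-1)})$ pixels. The following theorem describes the range in between.

\begin{theorem}\label{thm:block}
Fix $m\ge r\ge3$.
\begin{enumerate}
\item[(a)] For every noninteger $\alpha\in(1,r-1)$,
\[
N_{r,m}(\alpha,\delta)=\Theta\Bigl(\bigl(\log(1/\delta)\bigr)^{r-1-\lceil\alpha\rceil}\Bigr)\quad\text{as }\delta\to0,
\]
with constants that depend only on $r$, $m$ and $\alpha$.
\item[(b)] $N_{r,m}(\alpha,0)$ is finite for $\alpha>r-2$ and infinite for $1\le\alpha<r-2$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:block} contains the proof. The block in the lower bound has only $r$ extreme pixels, and none of its other pixels can be discarded. The images $[B,Z]$ that witness this satisfy Assumption~\ref{asm} with $\epsilon<\rho(W)/9$, although $\rho(W)$ tends to zero with $\delta$. Randomization does not help. A reduction that achieves \eqref{eq:safe} with probability at least $1/2$ for each fixed $Z$ must retain each of these pixels with probability at least $1/2$.

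\subsection{Algorithm Description}
Algorithm~\ref{alg}, which we call DRL, attains the upper bound. It expresses each pixel as a convex combination of extreme pixels. A pixel with a coefficient of at least $1/\alpha$ can be replaced by the corresponding extreme pixel. The remaining pixels are grouped by the orders of magnitude of their coefficients, and one pixel is kept from each group.

\begin{algo}[DRL: data reduction with levels]\label{alg}
\leavevmode\\
Input: a block $B$; parameters $\alpha\in(1,r-1]$ and $\delta\in[0,1)$.\\
Output: a set of column indices of $B$.
\begin{enumerate}
\item Compute the extreme pixels of $B$ by DR.
\item Write each pixel as a convex combination $\sum_{j=1}^rc_jv_j$ of extreme pixels $v_1,\ldots,v_r$, not necessarily distinct, with $c_1\ge\cdots\ge c_r\ge0$.
\item Let $L=\lceil\log_\alpha(2r/\delta)\rceil$, with $L=\infty$ if $\delta=0$. Define the level $\ell(c)=\min\{\lfloor\log_\alpha(1/c)\rfloor,L\}$, with $\ell(0)=L$. Give each pixel with $c_1<1/\alpha$ the key
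\[
(v_1,\ldots,v_r,\ \ell(c_1),\ldots,\ell(c_{r-1})).
\]
\item For each key that occurs, keep one pixel with the smallest $c_r$. Return these pixels together with the output of Step~1.
\end{enumerate}
\end{algo}

The representation in Step~2 exists by Carath\'eodory's theorem, and it is a basic feasible solution of one LP.

\begin{proposition}\label{prop:drl}
Let $t=\lceil\alpha\rceil$ and $\theta=(1-(t-1)/\alpha)/r>0$. On a block with at most $m$ extreme pixels, DRL returns at most
\[
m+m^r\bigl(1+\log_\alpha(1/\theta)\bigr)^t(1+L)^{r-1-t}
\]
indices, where the last factor is $1$ if $t=r-1$. Moreover, if an image $A$ is split into blocks and DRL is applied to any number of them, then some set $\JC$ of at most $r$ remaining pixels satisfies \eqref{eq:safe}.
\end{proposition}

In particular, the output is $(\alpha,\delta)$-safe, and the loss does not grow with the number of blocks.

\subsection{Discussion on Prior Work}
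The closest result to Theorem~\ref{thm:price} that we know is due to Klimenko and Raichel \cite{Kli21}. They studied the same objective in the Euclidean plane and showed that optimizing over the hull vertices gives a 2-approximation. Lemma~\ref{lem:vert} extends this to a factor $k$ in dimension $k$. Theorem~\ref{thm:price} adds a bound independent of the dimension and shows that both bounds are sharp. Blum, Har-Peled and Raichel \cite{Blu16} gave algorithms for the Euclidean objective in high dimension that use more than the optimal number of points. Mair, Boubekki and Brefeld \cite{Mai17} used restriction to the extreme points to accelerate archetypal analysis.

Gillis \cite{Gil19} gave a tight robustness analysis of a closely related combinatorial formulation on the full data. The first bound in Theorem~\ref{thm:error}(a) is of that known type, and the argument of Lemma~\ref{lem:err} is standard; compare \cite{Aro12} and \cite[Appendix~A]{Miz25}. We include it to have both bounds in one setting. Proposition~\ref{prop:lp} is in the spirit of a result of Elhamifar, Sapiro and Vidal \cite{Elh12}, whose convex program selects the hull vertices when the fit is exact.

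Definition~\ref{def:safe} is a version of the composable coresets of Indyk, Mahabadi, Mahdian and Mirrokni \cite{Ind14}. Steps~3 and~4 of DRL borrow the construction of approximate Pareto sets by Papadimitriou and Yannakakis \cite{Pap00}, who round all coordinates but one on a geometric grid and optimize the last. That device alone would give the exponent $r-1$. What Theorem~\ref{thm:block} adds is the dependence of the exponent on $\alpha$ and the matching lower bound.

\section{Concluding Remarks}\label{sec:concl}
Discarding the non-extreme pixels preserves the convex hull of a normalized image, but it can multiply the optimal residual by $r+1$, or by $r-1$ at rank $r$. On $r$-band data, no blockwise reduction whose size is bounded in terms of $r$ and the number of extreme pixels improves this factor by more than one. These are worst-case statements about ill-conditioned endmembers, and they do not conflict with the experiments in \cite{Miz25}.

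Several questions remain. For integer $\alpha$ with $2\le\alpha\le r-2$, our bounds place the exponent between $r-2-\alpha$ and $r-1-\alpha$ without determining it. We have not optimized the dependence on $m$, and we have not treated blockwise reductions that know the noise level. Finally, Theorem~\ref{thm:error} concerns one objective, and other combinatorial criteria may be better suited to reduced data.

\appendix
\section{Analysis of the Residual after Data Reduction}\label{app:res}
In all appendices, $k=r-1$ and $\bar e=(e_1+\cdots+e_k)/k$. We begin with two tools for the lower bounds. For a linear functional $\psi(x)=p^\top x$, let $\osc(\psi)=\max_ip(i)-\min_ip(i)$.

\begin{lemma}\label{lem:sep}
If $\one^\top v=0$, then $|\psi(v)|\le\osc(\psi)\|v\|_1/2$. Consequently, if $b$ and the points of a finite set $S$ are normalized, and $\psi(x)\ge\psi(b)+\Delta$ for all $x\in S$ with $\Delta>0$, then
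\[
\dist(b,\conv(S))\ge2\Delta/\osc(\psi).
\]
\end{lemma}
\begin{proof}
Subtracting a multiple of $\one$ from $p$ does not change $\psi(v)$, and it can make $\|p\|_\infty=\osc(\psi)/2$. For the second claim, take $v=x-b$ with $x\in\conv(S)$.
\end{proof}

The second tool removes negative entries. Suppose that a normalized matrix with $d$ rows has all entries at least $-M$, where $M\ge0$. Apply to each column the map
\begin{equation}\label{eq:shrink}
T(x)=\sigma x+(1-\sigma)\one/d,\qquad\sigma=1/(1+dM).
\end{equation}
The result is stochastic, because $(1-\sigma)/d=\sigma M$. The map $T$ multiplies all distances by $\sigma$ and preserves convex combinations and vertices. It also preserves affine independence, which for normalized vectors is linear independence. It turns $WH+V$, with $H$ stochastic, into $T(W)H+\sigma V$.

\subsection{Proof of Theorem~\ref{thm:price}(a)}
The argument in this subsection works for any norm. For a polytope $Q$ and a finite nonempty set $S$, write $D(Q,S)=\max_{x\in Q}\dist(x,\conv(S))$. The first lemma gives the cost of replacing atoms, and the second applies it to vertices.

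\begin{lemma}\label{lem:replace}
Let $S,S'\subset Q$ be finite and nonempty, and let $\alpha\ge1$ and $\delta\ge0$. Suppose that every $x\in S$ is within distance $\delta/\alpha$ of a point $\alpha^{-1}x'+(1-\alpha^{-1})y$ with $x'\in S'$ and $y\in Q$. Then $D(Q,S')\le\alpha D(Q,S)+\delta$.
\end{lemma}
\begin{proof}
The function $F(x)=\dist(x,\conv(S'))$ is convex and 1-Lipschitz. It vanishes on $S'$, and its maximum on $Q$ is $E=D(Q,S')$. Hence $F\le(1-\alpha^{-1})E+\delta/\alpha$ on $S$, and therefore on $\conv(S)$. Every point of $Q$ is within $D(Q,S)$ of $\conv(S)$. Thus
\[
E\le D(Q,S)+(1-\alpha^{-1})E+\delta/\alpha,
\]
which rearranges to the claim.
\end{proof}

\begin{lemma}\label{lem:vert}
Let $Q$ be a polytope of dimension at most $k$, and let $S\subset Q$ be finite and nonempty. There is a set $S'$ of at most $\max\{|S|,2\}$ vertices of $Q$ with $D(Q,S')\le kD(Q,S)$.
\end{lemma}
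\begin{proof}
The claim is trivial if $Q$ is a point. Otherwise, adding a point if necessary, assume $|S|\ge2$. If some $x\in S$ is in the relative interior of $Q$, pick $y\in S$ with $y\ne x$, and replace $x$ by the last point of $Q$ on the ray from $y$ through $x$. This can only enlarge $\conv(S)$, and it leaves at least two points in $S$. Repeating this step, we may assume that $S$ lies in the relative boundary of $Q$.

Each $x\in S$ now lies in a face of dimension at most $k-1$. By Carath\'eodory's theorem, it is a convex combination of at most $k$ vertices. One of them, say $x'$, has weight at least $1/k$, so $x\in k^{-1}x'+(1-k^{-1})Q$. Apply Lemma~\ref{lem:replace} with $\alpha=k$ and $\delta=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:price}(a)]
The first inequality follows from \eqref{eq:same}. Let $\JC$ attain $\gamma=\phi_r(A)$. If $\rank(A)\le r$, then $Q=\conv(A)$ has dimension at most $k$, and all its vertices are columns of $A(\KC)$. Lemma~\ref{lem:vert}, applied to the columns of $A(\JC)$, gives $\phi_r(A(\KC))\le k\gamma$.

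In general, let $P=\conv(A(\JC))$. For each $i\in\KC$, choose $p_i\in P$ within $\gamma$ of $a_i$. Let $Q=\conv\{p_i\mid i\in\KC\}\subset P$. Then $Q$ has dimension at most $k$, and every point of $\conv(A)=\conv(A(\KC))$ is within $\gamma$ of $Q$.

For each $j\in\JC$, choose a point of $Q$ within $\gamma$ of $a_j$, and let $S$ be the set of these points. Every point of $P$ is within $\gamma$ of $\conv(S)$, so $D(Q,S)\le\gamma$. Lemma~\ref{lem:vert} gives $\JC'\subset\KC$ with $|\JC'|\le r$ and $D(Q,\{p_i\mid i\in\JC'\})\le k\gamma$. We pass from a column of $A$ to $Q$, then to $\conv\{p_i\mid i\in\JC'\}$, and then to $\conv(A(\JC'))$. This yields
\[
\res(A,\JC')\le\gamma+k\gamma+\gamma=(r+1)\gamma.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:price}(b)}\label{sub:ex}
We first build the example with $r$ rows, which is used again in Appendix~\ref{app:comb}. Let $u=e_r-\bar e$, so that $\|u\|_1=2$. For $0<h,s\le1/k$ and $i\in[k]$, define
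\begin{equation}\label{eq:ex}
w_i=e_i,\qquad w_r=\bar e+hu,\qquad b_i=w_r+s(e_i-\bar e)=(1-s)w_r+sw_i+shu .
\end{equation}
We have $b_i(j)=(1-h-s)/k+s\delta_{ij}$ for $j\in[k]$, and $b_i(r)=h$. Thus $A_0=[W,b_1,\ldots,b_k]$ is stochastic and satisfies Assumption~\ref{asm} with $\epsilon=2sh$. Its pure pixels are noiseless, so $\phi_r(A_0)\le\epsilon$. The pixel $w_r$ is the mean of the distinct pixels $b_1,\ldots,b_k$, so DR deletes it.

The coordinates $\xi(x)=W^{-1}x$ are
\begin{equation}\label{eq:xi}
\xi_i(x)=x(i)-\frac{1-h}{kh}\,x(r)\quad(i\in[k]),\qquad\xi_r(x)=\frac{x(r)}h .
\end{equation}
Hence $\rho(W)=1/\|W^{-1}\|_1=h/(2-h)$.

\begin{lemma}\label{lem:ex}
Let $A$ be $A_0$, possibly with further normalized columns whose first $k$ entries are at most $1/k+s$.
\begin{enumerate}
\item[(a)] A set of columns that omits some $e_i$, $i\in[k]$, has residual at least $2(1-1/k-s)$.
\item[(b)] A subset of $\{e_1,\ldots,e_k,b_j\}$ has residual at least $k\epsilon/(1+kh+ks)$.
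\end{enumerate}
\end{lemma}
\begin{proof}
For (a), every column other than $e_i$ has $i$th entry at most $1/k+s$. Apply Lemma~\ref{lem:sep} with $\psi(x)=-x(i)$ and $b=e_i$.

For (b), assume $j=1$ by the symmetry of $A_0$. Let
\[
\psi(x)=x(1)-\frac{b_1(1)}h\,x(r).
\]
Then $\psi(e_i)\ge0$ for $i\in[k]$, $\psi(b_1)=0$ and $\psi(b_2)=-s$. Also, $\osc(\psi)\le1+(1+ks)/(kh)$. Lemma~\ref{lem:sep} with $b=b_2$ bounds the residual below by $2skh/(1+kh+ks)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:price}(b)]
\textbf{Case of $r$ rows.} Take $A=A_0$ and let $h=s\to0$. Every set of at most $r$ columns that avoids $w_r$ falls under one of the two cases of Lemma~\ref{lem:ex}. Hence $\phi_r(A(\KC))\ge(k-o(1))\epsilon$. Moreover, $\epsilon/\rho(W)=2s(2-h)\to0$.

\medskip\noindent
\textbf{General case.} Fix an integer $q\ge\max\{4,3k/\eta\}$, and let $d=k+2q$ and $h=1/(2k)$. For $i\in[k]$ and $l\in[q]$, define
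\[
u_l=e_{k+2l-1}-e_{k+2l},\quad w_i=e_i,\quad w_r=\bar e+\frac hq\sum_{l=1}^qu_l,\quad b_{il}=(1-s)w_r+se_i+shu_l .
\]
Let $A$ consist of $W$ and all $b_{il}$. The noise level is $\epsilon=2sh=s/k$, and $\phi_r(A)\le\epsilon$. The mean of all $b_{il}$ is $w_r$, so DR deletes $w_r$.

A set of columns that omits some $e_i$ has residual at least $2(1-1/k-s)$, as in Lemma~\ref{lem:ex}(a). This exceeds $(r+1)\epsilon$ for small $s$. By symmetry, it remains to bound the residual of $S=\{e_1,\ldots,e_k,b_{11}\}$.

Let $\psi$ have coefficient $1-3/q$ on the first coordinate and $0$ on coordinates $2,\ldots,k$. On the other coordinates give it coefficients $\pm1$, chosen so that $\psi(u_1)=2$ and $\psi(u_l)=-2$ for $l\ge2$. Then $\osc(\psi)=2$ and
\[
\psi(w_r)=\frac{1-3/q}k-\frac{1-2/q}k=-\frac1{kq}<0 .
\]
For small $s$ we therefore have $\psi(b_{11})<0\le\psi(e_i)$ for $i\in[k]$, so $b_{11}$ minimizes $\psi$ on $S$. Lemma~\ref{lem:sep} gives
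\[
\dist(b_{22},\conv(S))\ge\psi(b_{11})-\psi(b_{22})=s(1-3/q)+4sh=(r+1-3k/q)\epsilon .
\]
Finally, apply \eqref{eq:shrink} with $M=1$. This makes $A$ and $W$ stochastic, and it multiplies $\epsilon$ and all residuals by the same constant. The matrix $T(W)$ has independent columns and does not depend on $s$. Hence the noise level is below $\eta\rho(T(W))$ for small $s$.
\end{proof}

\begin{remark}\label{rem:norm}
The matrix $A_0$ shows that $r-1$ is sharp for any norm $\|\cdot\|$ on $\Real^r$. Let $v$ minimize $\|v\|$ subject to $\one^\top v=0$ and $v(r)=1$, and let $h=s\to0$. For $\tau=sh/(1-h-kh\|v\|_\infty)$, formula \eqref{eq:xi} gives $\xi(b_j-\tau v)\ge0$. Hence $\phi_r(A_0)\le(1+o(1))sh\|v\|$.

For the functional $\psi$ in the proof of Lemma~\ref{lem:ex}(b), $kh\psi$ tends to $x\mapsto-x(r)$, whose norm on $\{x\mid\one^\top x=0\}$ is $1/\|v\|$. The residual in case (b) is thus at least $(1-o(1))ksh\|v\|$. In case (a) it stays bounded away from zero.
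\end{remark}

\subsection{Proof of Proposition~\ref{prop:lp}}
\begin{proof}
Choose a stochastic matrix $C$, with rows indexed by $\KC$, such that $A=A(\KC)C$ and $C(\KC)=I$. Let $Y$ be feasible for $A(\KC)$. Let $X$ equal $YC$ on the rows in $\KC$ and zero on the other rows. Then $X$ is feasible for $A$, and $A-AX=(A(\KC)-A(\KC)Y)C$. Since $\|C\|_1=1$, the first inequality follows.

Conversely, let $X$ attain $\gamma=\lp_r(A)$. Put $Y=CX(\KC)$ and $p=C\operatorname{diag}(X)$, where $\operatorname{diag}(X)$ is the vector of diagonal entries. Then
\[
\|A(\KC)-A(\KC)Y\|_1\le\gamma,\qquad0\le Y(i,j)\le p(i),\qquad\one^\top p=r .
\]
Each column $y$ of $Y$ satisfies $\one^\top y\le1+\gamma$. If $\one^\top y>1$, divide $y$ by $\one^\top y$. This moves $A(\KC)y$ by $\one^\top y-1\le\gamma$. The objective is now at most $2\gamma$, and $Y(i,j)\le\min\{p(i),1\}$.

Since $|\KC|\ge r$, there is a vector $p'$ with $\min\{p(i),1\}\le p'(i)\le1$ and $\one^\top p'=r$. Replace the $j$th column of $Y$ by the convex combination of that column and $e_j$ whose $j$th entry is $p'(j)$. This increases neither the other entries nor the residual of the column. The resulting matrix is feasible for $A(\KC)$.
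\end{proof}

\section{Analysis of the Combinatorial Method}\label{app:comb}
The upper bounds rest on the following relation between residual and error.

\begin{lemma}\label{lem:err}
Under Assumption~\ref{asm} with $\rho(W)>0$, every nonempty $\JC\subset[n]$ satisfies
\[
\err(\JC)\le\frac{\res(A,\JC)+2\epsilon}{\rho(W)}+\epsilon .
\]
\end{lemma}
\begin{proof}
Let $\gamma=\res(A,\JC)$ and $j\in[r]$. A pure pixel of $w_j$ is within $\gamma$ of $A(\JC)x$ for some stochastic vector $x$. The vector $p=H(\JC)x$ is stochastic, and
\[
2\rho(W)(1-p(j))=\rho(W)\|e_j-p\|_1\le\|W(e_j-p)\|_1\le\gamma+2\epsilon .
\]
Some $i\in\JC$ has $H(j,i)\ge p(j)$. The claim follows from $\|w_j-a_i\|_1\le2(1-H(j,i))+\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:error}]
For (a), choosing one pure pixel per endmember shows that $\phi_r(A)\le2\epsilon$. Theorem~\ref{thm:price}(a) gives $\phi_r(A(\KC))\le2(r+1)\epsilon$. Now apply \eqref{eq:same} and Lemma~\ref{lem:err}.

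For (b), use \eqref{eq:ex} with $h=2\rho/(1+\rho)$ and $s=\epsilon/(2h)$. Then $\rho(W)=\rho$. Since $\rho\le h\le2\rho$, we have $h,s\le1/r$ and $s\ge\epsilon/(4\rho)$. Let $q=\lfloor k/2\rfloor\ge9$ and $\theta=qs/4$, so that $9s/4\le\theta\le1/8$. We add one pixel,
\[
c=(1-\theta)w_r+\frac s4\sum_{i=1}^qe_i+shu,\qquad A=[A_0,c].
\]
Its noise has norm $\epsilon$. Its first $k$ entries lie in $[0,1/k+s]$, and $c(r)=h(1-\theta+s)\in(0,h)$. Thus $A$ is stochastic, Assumption~\ref{asm} holds, and Lemma~\ref{lem:ex} applies. For $i,j\in[k]$, formula \eqref{eq:xi} gives
\[
\xi_i(u)=-\frac1{kh},\qquad\xi_i(b_j)=s\delta_{ij}-\frac sk,\qquad
\xi_i(c)=\begin{cases}s/4-s/k,&i\le q,\\-s/k,&i>q.\end{cases}
\]
For a column $x$, let $S_x=\{e_1,\ldots,e_k,x\}$.

\medskip\noindent
\textbf{The residual of $S_c$ lies in $(\epsilon,k\epsilon/4]$.} Lemma~\ref{lem:sep} with $\psi(x)=-x(r)$ and $b=b_1$ bounds it below by $2h(\theta-s)\ge5\epsilon/4$. For the upper bound, let $x=b_j-(khs/4)u$. Then
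\[
\xi_i(x)\ge s/4-s/k\ge\max\{0,\xi_i(c)\}\quad(i\in[k]),\qquad0\le\xi_r(x)=1-ks/4\le\xi_r(c).
\]
With $\mu=\xi_r(x)/\xi_r(c)\in[0,1]$, the vector $x-\mu c$ is a nonnegative combination of $e_1,\ldots,e_k$. Since $x$, $c$ and the $e_i$ are normalized, $x\in\conv(S_c)$. Hence each $b_j$, and also their mean $w_r$, is within $khs/2=k\epsilon/4$ of $\conv(S_c)$.

\medskip\noindent
\textbf{The two outputs.} The set $S_{w_r}$ has residual at most $\epsilon$. By Lemma~\ref{lem:ex}, every set of at most $r$ columns other than $S_{w_r}$ and $S_c$ has residual at least
\[
\min\{2(1-2/k),\,k\epsilon/3\}=k\epsilon/3 .
\]
So $S_{w_r}$ is the unique output on $A$, and its error is zero.

DR deletes $w_r$ and keeps $e_1,\ldots,e_k$. It also keeps $c$. Indeed, the columns that minimize $\xi_k$ are exactly $c,b_1,\ldots,b_{k-1}$. A representation of $c$ as a convex combination of other columns could therefore use only these $b_j$, which is impossible because $c(r)<h=b_j(r)$. Hence $S_c$ is the unique output on $A(\KC)$.

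\medskip\noindent
\textbf{The error of $S_c$.} We have
\[
c-w_r=\frac s4\sum_{i=1}^qe_i-\theta\bar e-(\theta-s)hu .
\]
The first $q$ entries of this vector sum to at least $\theta(1-q/k)\ge\theta/2$, and all its entries sum to zero. Thus $\|c-w_r\|_1\ge\theta$. Also, $\|e_i-w_r\|_1\ge1\ge\theta$ for $i\in[k]$. Since $q\ge(r-2)/2$, the error is at least $\theta\ge(r-2)\epsilon/(32\rho)$.
\end{proof}

\section{Analysis of Blockwise Data Reduction}\label{app:block}

\subsection{Proof of Theorem~\ref{thm:block}}
The theorem follows from Proposition~\ref{prop:drl} and the next proposition.

\begin{proposition}\label{prop:lower}
Let $t$ be an integer with $2\le t\le r-2$, and let $1\le\alpha<t$. There is a number $R>1$, depending only on $r$, $t$ and $\alpha$, with the following property. For each integer $L\ge1$ there is a block with $r$ extreme pixels and $L^{r-1-t}$ other pixels such that, if
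\[
0\le\delta<\frac{t-\alpha}{2r^2R^{4rL}},
\]
then every $(\alpha,\delta)$-safe set contains all of the other pixels. This remains true if Definition~\ref{def:safe} is restricted to images that satisfy Assumption~\ref{asm} with $\epsilon<\rho(W)/9$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:block}]
For (a), let $t=\lceil\alpha\rceil>\alpha$. Proposition~\ref{prop:drl} gives the upper bound. If $t=r-1$, the lower bound only says that the empty set is not always safe for small $\delta$, which is clear from $B=e_1$ and $Z=e_2$. If $t\le r-2$, apply Proposition~\ref{prop:lower} with the largest admissible $L$, which is of order $\log(1/\delta)$.

For (b), Proposition~\ref{prop:drl} with $\delta=0$ covers $r-2<\alpha\le r-1$, and a safe set stays safe when $\alpha$ increases. If $1\le\alpha<r-2$, apply Proposition~\ref{prop:lower} with $t=r-2$ and let $L\to\infty$.
\end{proof}

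\subsection{Proof of Proposition~\ref{prop:drl}}
\begin{proof}
If a pixel receives a key, then $c_1+\cdots+c_{t-1}<(t-1)/\alpha$. The remaining coefficients sum to more than $r\theta$, and $c_t$ is the largest of them. Hence $c_1\ge\cdots\ge c_t\ge\theta$, and each of the first $t$ levels takes at most $1+\log_\alpha(1/\theta)$ values. Each of the other $r-1-t$ levels takes at most $1+L$ values. This proves the size bound.

Next we show that every pixel $x=\sum_jc_jv_j$ of $B$ is within $\delta/\alpha$ of $\alpha^{-1}x'+(1-\alpha^{-1})\conv(B)$ for some retained pixel $x'$. If $c_1\ge1/\alpha$, take $x'=v_1$. Otherwise, let $x'=\sum_jc'_jv_j$ be the retained pixel with the same key. Then $c'_r\le c_r$. For $j<r$, either the common level is below $L$ and $c'_j\le\alpha c_j$, or it equals $L$ and $c'_j\le\delta/(2r)$.

The vector $g$ with entries $c_j-c'_j/\alpha$ thus has sum $1-\alpha^{-1}$, and its negative entries have total size at most $\delta/(2\alpha)$. Let $g'$ be its positive part, rescaled to have sum $1-\alpha^{-1}$. Then $\|g-g'\|_1\le\delta/\alpha$. Since $\|v_j\|_1=1$, the point $\alpha^{-1}x'+\sum_jg'(j)v_j$ is within $\delta/\alpha$ of $x$, as required.

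For a pixel in an unreduced block, take $x'=x$. Lemma~\ref{lem:replace}, with $Q=\conv(A)$ and with $S$ attaining $\phi_r(A)$, now gives \eqref{eq:safe}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}
We construct one block and, for each of its non-extreme pixels, a continuation $Z$ that makes this pixel indispensable. We allow negative entries in $Z$ at first and remove them at the end by \eqref{eq:shrink}.

Choose $R\ge2r$ so large that
\begin{equation}\label{eq:R}
t\zeta-\frac\alpha\zeta\ge\frac{t-\alpha}2,\qquad\text{where }\zeta=\frac{1-1/R}{1+r/R}\in[1/2,1).
\end{equation}
For $l=(l_{t+1},\ldots,l_{r-1})\in[L]^{r-1-t}$, put $l_r=rL-(l_{t+1}+\cdots+l_{r-1})$. Then $3L\le l_r\le rL$. Let $c^l$ be the stochastic vector with $c^l(j)=R^{-2l_j}$ for $j>t$ and with equal first $t$ entries. The block $B$ consists of $e_1,\ldots,e_r$ and all $c^l$.

Now fix $l$ and write $c=c^l$. Define $g\in\Real^r$ by $g(j)=0$ for $j\le t$ and $g(j)=R^{2l_j-1}$ for $j>t$. Let $\Lambda=g(r)$. Then
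\[
R^5\le\Lambda\le R^{2rL},\qquad t\le\Lambda/R^2,\qquad g(j)\le\Lambda/R^2\quad(j<r).
\]
Consider the $k$ linear functionals
\[
f_i(x)=t\,x(i)+g^\top x,\qquad i\in[k].
\]
Their coefficients lie in $[0,\Lambda]$, so $0\le f_i\le\Lambda$ on the block. The next lemma shows that they single out $c$.

\begin{lemma}\label{lem:single}
We have $f_i(c)\le1+r/R$ for all $i\in[k]$. Every column $x\ne c$ of $B$ satisfies $f_i(x)\ge t$ for some $i\in[t]$.
\end{lemma}
\begin{proof}
The first claim follows from $c(i)\le1/t$ and $g^\top c=(r-t)/R$. For the second, $f_i(e_i)=t$ if $i\le t$, and $g^\top e_j\ge R\ge t$ if $j>t$. Finally, let $l'\ne l$. The sums $l_{t+1}+\cdots+l_r$ and $l'_{t+1}+\cdots+l'_r$ are equal, so $l'_j\le l_j-1$ for some $j>t$. Therefore $g^\top c^{l'}\ge R^{2l_j-1-2l'_j}\ge R\ge t$.
\end{proof}

We choose $Z$ so that the facets of $\conv([Z,c])$ through $c$ lie in level sets of the $f_i$. Let $u=e_r-\bar e$. The number
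\[
\beta=f_i(u)=\Lambda-g^\top\bar e-t/k
\]
does not depend on $i$, and $\beta\ge(1-1/R)\Lambda$. For $j\in[k]$, define
\[
y_j=\frac{e_j-\bar e}t+\tau_ju,\qquad\tau_j=\frac1\beta\Bigl(\frac1k-\frac{g^\top(e_j-\bar e)}t\Bigr).
\]
Then $\one^\top y_j=0$ and $f_i(y_j)=\delta_{ij}$. Thus $y_1,\ldots,y_k$ form a basis of $\{y\mid\one^\top y=0\}$, and every normalized $x$ satisfies
\begin{equation}\label{eq:expand}
x=c+\sum_{j=1}^k\bigl(f_j(x)-f_j(c)\bigr)y_j .
\end{equation}
Moreover, $|\tau_j|\le(1+\Lambda/R^2)/\beta\le1/2$, so the entries of $y_j$ lie in $[-1,1]$. Put
\[
z_j=c+r\Lambda y_j,\qquad Z=[z_1,\ldots,z_k],\qquad A=[B,Z].
\]

\begin{lemma}\label{lem:with}
Every column of $A$ is within $2/(\zeta\Lambda)$ of $\conv([Z,c])$.
\end{lemma}
\begin{proof}
Let $x$ be a column of $B$, and let $\tau=(1+r/R)/\beta\le1/(\zeta\Lambda)$. By Lemma~\ref{lem:single}, each of the $k$ numbers $f_j(x+\tau u)-f_j(c)$ lies in $[0,\Lambda+2]$. Their sum is at most $k(\Lambda+2)\le r\Lambda$. By \eqref{eq:expand}, $x+\tau u\in\conv([Z,c])$. The claim follows since $\|\tau u\|_1=2\tau$.
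\end{proof}

\begin{lemma}\label{lem:without}
Every set $S$ of at most $r$ columns of $A$ that omits $c$ has residual at least $2t\zeta/\Lambda$.
\end{lemma}
\begin{proof}
Suppose first that $S$ omits some $z_j$. We have $f_j(z_j)\ge r\Lambda$, while $f_j\le\Lambda$ on all other columns. Lemma~\ref{lem:sep} with $\psi=-f_j$ bounds the residual below by $2(r-1)$, which exceeds $2t\zeta/\Lambda$.

Otherwise, $S\subset\{z_1,\ldots,z_k,x\}$ for a column $x\ne c$ of $B$. Choose $i\in[t]$ with $f_i(x)\ge t$, and choose $i'\in[t]$ with $i'\ne i$. Let
\[
\psi=f_i+\frac1R\sum_{j=1}^kf_j .
\]
All $f_j$ are nonnegative on all columns of $A$. Hence $\psi(x)\ge t$ and $\psi(z_j)\ge r\Lambda/R\ge t$. On the other hand, $\psi(e_{i'})=t/R$ and $\osc(\psi)\le(1+r/R)\Lambda$. Lemma~\ref{lem:sep} with $b=e_{i'}$ gives the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
All entries of $A$ are at least $-rR^{2rL}$. Apply \eqref{eq:shrink} with $\sigma=1/(1+r^2R^{2rL})$. This map does not depend on $l$, so the same block $T(B)$ serves for every $l$, and each $T(Z)$ is a block. By Lemmas~\ref{lem:with} and~\ref{lem:without} and by \eqref{eq:R}, every set $\JC$ of at most $r$ columns that omits $T(c)$ satisfies
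\[
\res(T(A),\JC)-\alpha\phi_r(T(A))\ge\frac{2\sigma}\Lambda\Bigl(t\zeta-\frac\alpha\zeta\Bigr)\ge\frac{t-\alpha}{2r^2R^{4rL}}>\delta .
\]
A safe set must therefore contain $T(c^l)$ for every $l$.

It remains to check the signal model. By Lemma~\ref{lem:with}, $T(A)$ satisfies Assumption~\ref{asm} with $W=T([Z,c])$ and $\epsilon=2\sigma/(\zeta\Lambda)$. Let $x\in\Real^r$ and $\omega=\|Wx\|_1$. Then $|\one^\top x|\le\omega$. The vector
\[
v=Wx-(\one^\top x)w_r=\sigma r\Lambda\sum_{j=1}^kx(j)y_j
\]
has sum zero and $L_1$ norm at most $2\omega$. By Lemma~\ref{lem:sep}, $\sigma r\Lambda|x(j)|=|f_j(v)|\le\Lambda\omega$ for $j\in[k]$. Consequently,
\[
\|x\|_1\le|\one^\top x|+2\sum_{j=1}^k|x(j)|\le3\omega/\sigma .
\]
Thus $\rho(W)\ge\sigma/3$, and $\epsilon/\rho(W)\le6/(\zeta\Lambda)\le12/R^5<1/9$.
\end{proof}

\end{document}
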